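# When Does Spatio-Temporal Differential Dynamic Programming Descend? Sharp Thresholds from the Return Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning rates of Spatio-Temporal Differential Dynamic Programming (STDDP) for systems in Hilbert space with a bounded, state-independent input operator, a convex state cost and a quadratic control cost. The convergence analysis of Evans et al. rests on the positivity of an operator $M$. We identify $M$ as the return difference of the backward sweep, and show that its worst case is a scalar regulator determined by one number,

$$\sigma=\int_0^T\big\|L_{UU}^{-1/2}F_U^*V_{XX}F_UL_{UU}^{-1/2}\big\|\,dt .$$

The operator $M$ is positive definite when $\sigma<\pi$, and $\pi$ is optimal. For linear-quadratic problems in which a rate $\gamma\in(0,1)$ also scales the feedback, we find the exact range of $(\gamma,\sigma)$ that guarantees descent. When two blocks of controls receive different rates outside the feedback loop, the sharp bound on their ratio is $\coth^2(\sigma/4)$. Uniformly below $\pi$ or this ratio, respectively, small rates drive the gradient of a smooth coercive nonlinear problem to zero. Above either threshold, there are strongly convex problems on which every fixed rate diverges. For self-adjoint diffusions with a uniform running weight and no terminal cost, $M$ is positive definite with one actuator, but need not be with two.

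## 1 Introduction

Temperature profiles, flows and other fields governed by Partial Differential Equations (PDEs) are often controlled by improving a nominal input repeatedly. Differential Dynamic Programming (DDP) [2] does so with a backward sweep, which produces a feedforward correction and a feedback gain. The sweep uses a local model, so the correction usually has to be shortened.

In finite dimensions, the usual remedies are to scale the feedforward term or to regularize the local model [2]–[4]. The computed feedback then acts at full strength. This form of DDP has a developed theory, which includes global complexity bounds [5], local rates [6], a line-search filter method [7] and an interpretation through sequential quadratic programming [8].

The STDDP framework of Evans, So, Kendall, Liu and Theodorou [1] extends DDP to fields, and it departs from the usual rule in two places. Its convergence proof takes the state variation to be of the order of the learning rate $\gamma$, so that $\gamma$ acts inside the feedback loop. The cost then changes by $-\gamma\langle Q_U,MQ_U\rangle$ to first order, and $M$ is asserted to be positive because the semigroup and $V_{XX}$ are. Its algorithm instead applies the rate outside the loop, with separate rates for distributed and boundary controls. We ask when $M$ is in fact positive, and when either update descends.

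A rate inside the loop is an error in the gain of a Linear Quadratic Regulator (LQR). Kalman's return difference inequality [9] and its multivariable form [10], [11] control such errors for gains above $1/2$. That inequality gives no bound for smaller gains, which are the ones used as learning rates. It also does not determine the sign of $M$.

In this manuscript we determine the worst case at every gain in terms of the number $\sigma$, which is available from the sweep and does not involve the dimension of the state. Specifically, for the class of systems in Section 2:

- We compare every return difference with that of one scalar regulator, which gives the threshold $\pi$ (Section 4).
- We compute the exact descent region for linear-quadratic problems (Section 5), and recover the classical margin as $\sigma\to\infty$ (Section 6).
- We show that $\pi$ and $\coth^2(\sigma/4)$ separate guaranteed stationarity from possible divergence for smooth coercive nonlinear problems (Section 7).
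- We show that positivity of $M$ can fail for the heat equation, and prove it for one actuator with a uniform running weight and no terminal cost (Section 8).

Several tools are classical. Triangular factorization, and trace bounds for dissipative Volterra operators, are developed by Gohberg and Krein [12]. Lemma 4.1 is a version of the universal model for such operators described by Brodskii [13], and we prove it with the translation representation of Lax and Phillips [14]. The angle argument of Section 7 is Strang's criterion for Jordan products [15]. Section 8 uses ladder heights of random walks [16]. To our knowledge, the resulting statements about LQR and DDP are new.

## 2 Preliminaries and Problem Statement

Let $\mathsf X$ and $\mathsf U$ be real separable Hilbert spaces, and let $\mathcal U=L^2(0,T;\mathsf U)$. We write $a\otimes b$ for the map $x\mapsto\langle b,x\rangle a$. An operator $S$, symmetric or not, is *accretive* if $\langle u,Su\rangle\ge0$ for all $u$. It is *positive definite* if $\langle u,Su\rangle\ge c\|u\|^2$ for some $c>0$.

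We consider the problem

$$\dot X=F(t,X)+B(t)U,\quad X(0)=X_0,\qquad J(U)=\tfrac12\|U\|^2+\int_0^TL(t,X)\,dt+\phi(X(T)).$$

The drift $F$ may contain differential operators. A constant positive definite control weight $L_{UU}$ is reduced to the identity by rescaling $U$. Derivatives are evaluated on the nominal trajectory, evolution equations are understood in the mild sense, and $Q=L_{XX}$, $Q_f=\phi_{XX}$.

**Assumption 1.** Along each nominal trajectory, $F_X$ generates an evolution family $\Phi(t,s)$ such that $\Phi$ and $\Phi^*$ are strongly continuous. The operator $B(t)$ is bounded and norm continuous. The operators $Q(t)$ and $Q_f$ are bounded, self-adjoint and nonnegative, and $Q$ is strongly continuous. The cost is Fréchet differentiable, with

$$\nabla J=U+B^*\psi,\qquad-\dot\psi=L_X+F_X^*\psi,\quad\psi(T)=\phi_X .$$

This assumption holds throughout. It requires no stability, symmetry or controllability.

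**Remark 1.** Neumann boundary control of the one-dimensional heat equation is included by taking $\mathsf X=(H^1)'$, provided that $Q$ and $Q_f$ are bounded on that space. We do not treat unbounded input operators.

With $P=V_{XX}$ and $Q_U=U+B^*V_X$, the backward sweep of [1] is

$$\begin{aligned}-\dot P&=Q+F_X^*P+PF_X-PBB^*P,&P(T)&=Q_f,\\-\dot V_X&=L_X+F_X^*V_X-PBQ_U,&V_X(T)&=\phi_X .\end{aligned}\tag{1}$$

We use the following standard facts [17]. The solution $P$ exists, and it is nonnegative and strongly continuous. If $\dot z=F_Xz+Bv$ and $z(s)=x$, then

$$\int_s^T\!\big(|v|^2+\langle z,Qz\rangle\big)dt+\langle z(T),Q_fz(T)\rangle=\langle x,P(s)x\rangle+\int_s^T|v+B^*Pz|^2dt .\tag{2}$$

In particular, $\langle x,P(s)x\rangle$ is the minimum of the left side over $v$.

Let $\delta X[v](t)=\int_0^t\Phi(t,s)B(s)v(s)\,ds$. The *in-loop update*, which underlies the proof in [1, Section 8], is

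$$U^+=U+v,\qquad v=-\gamma\big(Q_U+B^*P\,\delta X[v]\big).\tag{3}$$

The *two-rate update* of [1, Algorithm 1] is

$$U^+=U+\gamma\Gamma v,\qquad v=-\big(Q_U+B^*P\,\delta X[v]\big).\tag{4}$$

Here $\mathsf U$ is the orthogonal sum of two blocks, and $\Gamma$ equals $1$ on one block and $\varrho\ge1$ on the other. Finally, the *loop index* of a nominal control is

$$\sigma(U)=\int_0^T\|B(t)^*P(t)B(t)\|\,dt ,$$

where the norm is the operator norm.

## 3 The Return Difference Operator

By a *Volterra operator* we mean an operator $u\mapsto\int_0^tK(t,s)u(s)\,ds$ whose kernel is strongly continuous on $0\le s\le t\le T$. Its $n$th power has norm at most $C^n/(n-1)!$. Any function holomorphic near $0$ can therefore be applied to it through the Taylor series, after complexification if necessary.

Define the *loop operator* $\mathcal K$ and the *return difference* $M$ by

$$\mathcal Kv=B^*P\,\delta X[v],\qquad M=I+\mathcal K .$$

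Thus $\mathcal K$ is a Volterra operator with kernel $K(t,s)=B(t)^*P(t)\Phi(t,s)B(s)$. Let $H$ be the Gauss–Newton Hessian, so that $\langle v,Hv\rangle$ is the left side of (2) with $s=0$ and $x=0$.

**Proposition 3.1.** *We have $H=M^*M\ge I$ and $\nabla J=M^*Q_U$. Both updates have the form $U^+=U-\gamma N_\gamma\nabla J$, where*

$$N_\gamma=(I+\gamma\mathcal K)^{-1}(M^*)^{-1}\ \text{ for (3)},\qquad N_\gamma=\Gamma H^{-1}\ \text{ for (4)}.\tag{5}$$

*Proof.* The first claim is (2). Subtracting the equation for $V_X$ from that for $\psi$ gives

$$\psi(t)-V_X(t)=\int_t^T\Phi(s,t)^*P(s)B(s)Q_U(s)\,ds .$$

Applying $B(t)^*$ yields $\nabla J-Q_U=\mathcal K^*Q_U$. Solving (3) and (4) for $v$ gives (5). ∎

For the in-loop update it follows that

$$J(U^+)-J(U)=-\gamma\langle Q_U,MQ_U\rangle+o(\gamma).\tag{6}$$

Hence $M$ has the same quadratic form as the operator of that name in [1].

We will also use the loop closed at half gain, $\mathcal C=\mathcal K(2I+\mathcal K)^{-1}$. By the Neumann series, $\mathcal C$ is a Volterra operator whose kernel equals $\frac12B^*PB$ on the diagonal. With $\beta=1-2\gamma$,

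$$\mathcal K=2\mathcal C(I-\mathcal C)^{-1},\qquad I+\gamma\mathcal K=(I-\beta\mathcal C)(I-\mathcal C)^{-1}.\tag{7}$$

If $u=y-\mathcal Cy$, then $Mu=y+\mathcal Cy$. Therefore

$$4\langle y,\mathcal Cy\rangle=\|Mu\|^2-\|u\|^2\ge0,\qquad\langle u,Mu\rangle=\|y\|^2-\|\mathcal Cy\|^2 .\tag{8}$$

The first relation is the familiar passivity of the half-gain loop [11]. The second shows that $M$ is accretive exactly when $\|\mathcal C\|\le1$.

## 4 Comparison with a Scalar Regulator

Let $\mathcal V_l$ be the integration operator $y\mapsto\int_0^ry$ on $L^2(0,l)$. It is accretive, and its norm is $2l/\pi$.

**Lemma 4.1.** *Let $\mathcal C$ be an accretive Volterra operator with kernel $c$, and suppose that $\int_0^T\|c(t,t)\|\,dt\le l$ with $l>0$. Then $\|p(\mathcal C)\|\le\|p(\mathcal V_l)\|$ for every polynomial $p$.*

*Proof.* See Supplementary Section S1. ∎

For $\sigma>0$, define an operator on $L^2(0,\sigma/2)$ by

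$$\mathcal K_\sigma=2\mathcal V_{\sigma/2}(I-\mathcal V_{\sigma/2})^{-1},\qquad(\mathcal K_\sigma y)(r)=2\int_0^re^{r-r'}y(r')\,dr' .$$

This is the loop operator of the scalar plant $\dot x=x+u$ with $Q=0$ and $Q_f=2$, for which $P\equiv2$. We call a problem *rank-one* if $Q=0$ and $Q_f$ has rank one. Its dynamics and actuators are arbitrary.

**Theorem 4.1.** *Suppose the loop index is at most $\sigma$, where $\sigma>0$. Then for every $f$ holomorphic near $0$,*

$$\|f(\mathcal K)\|\le\|f(\mathcal K_\sigma)\| .$$

*Equality holds for every $f$ in every rank-one problem of index $\sigma$.*

*Proof.* By (8), Lemma 4.1 applies to $\mathcal C$ with $l=\sigma/2$. Let $\tilde f(z)=f(2z/(1-z))$. The Taylor series of $\tilde f$ converges in norm at both $\mathcal C$ and $\mathcal V_l$. Hence

$$\|f(\mathcal K)\|=\|\tilde f(\mathcal C)\|\le\|\tilde f(\mathcal V_l)\|=\|f(\mathcal K_\sigma)\| .$$

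Now let $Q=0$ and $Q_f=a\otimes a$, and set

$$a(t)=\Phi(T,t)^*a,\qquad\varphi(t)=B(t)^*a(t),\qquad d(t)=1+\int_t^T|\varphi|^2 .$$

Minimizing the left side of (2) gives $P(t)=a(t)\otimes a(t)/d(t)$. Consequently

$$K(t,s)=\frac{\varphi(t)\otimes\varphi(s)}{d(t)},\qquad\sigma=\log d(0),\qquad\|H\|=d(0)=e^\sigma .\tag{9}$$

The kernel of $\mathcal K^n$ is $K(t,s)\big(\log\frac{d(s)}{d(t)}\big)^{n-1}/(n-1)!$. Summing the Neumann series shows that $\mathcal C$ has kernel $w(t)\otimes w(s)$, where $w=\varphi/\sqrt{2d}$. The map

$$(\mathcal Jy)(t)=w(t)\,y\Big(\int_0^t|w|^2\Big)$$

is an isometry from $L^2(0,l)$ into $\mathcal U$, and $\mathcal C\mathcal J=\mathcal J\mathcal V_l$. This gives the reverse inequality. ∎

**Corollary 4.1.** *Suppose the loop index is at most $\sigma$.*

*(a) If $\sigma\le\pi$, then*
$$\langle u,Mu\rangle\ge\frac{\pi^2-\sigma^2}{\pi^2+\sigma^2}\,\|u\|^2 .$$
*In every rank-one problem of index greater than $\pi$, the operator $M$ is not accretive.*

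*(b) $I\le H\le e^\sigma I$.*

*(c) $\big\|\prod_{i=1}^k(I+\gamma_i\mathcal K)^{-1}\big\|\le e^{\sigma/2}$ for all $k$ and all $\gamma_i\ge0$.*

*Proof.* Theorem 4.1 gives $\|\mathcal C\|\le\|\mathcal V_{\sigma/2}\|=\sigma/\pi$, with equality for rank-one problems of index $\sigma$. Part (a) follows from (8), since $\|u\|^2\le\|y\|^2+\|\mathcal Cy\|^2$.

Part (b) follows from the theorem with $f(z)=1+z$, together with (9).

For (c), write $\mathcal K_\sigma=E(2\mathcal V_{\sigma/2})E^{-1}$, where $E$ is multiplication by $e^r$. Each $(I+2\gamma_i\mathcal V_{\sigma/2})^{-1}$ is a contraction, and $\|E\|\|E^{-1}\|=e^{\sigma/2}$. The theorem transfers this bound to $\mathcal K$. ∎

## 5 The Exact Descent Region for Linear-Quadratic Problems

Let the dynamics be affine and the costs quadratic, with minimizer $U^*$ and minimum $J^*$. For $e=U-U^*$ we have $J-J^*=\frac12\|Me\|^2$ and $Q_U=Me$. The in-loop update gives

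$$e^+=(1-\gamma)(I+\gamma\mathcal K)^{-1}e .$$

Since $M$ is invertible and commutes with $\mathcal K$,

$$\sup_{U\ne U^*}\frac{J(U^+)-J^*}{J(U)-J^*}=(1-\gamma)^2\,\|(I+\gamma\mathcal K)^{-1}\|^2 .\tag{10}$$

The operator on the right is the sensitivity of the regulator run at gain $\gamma$. By Theorem 4.1, the next result gives its exact worst case among all problems of index at most $\sigma$.

**Theorem 5.1.** *Let $0<\gamma<1$ and $s>1$. Define*

$$c=\frac{(1-2\gamma)s^2-1}{2\gamma s},\qquad\Sigma(\gamma,s)=\frac{s^2-1}{\gamma s}\int_0^\infty\frac{d\eta}{\eta^2+2c\eta+1},$$

*with $\Sigma=\infty$ if $c\le-1$. Then $\|(I+\gamma\mathcal K_\sigma)^{-1}\|\le s$ if and only if $\sigma\le\Sigma(\gamma,s)$.*

*Proof.* Let $l=\sigma/2$. By (7), the bound is equivalent to nonnegativity of

$$\mathcal E(x)=s^2\|x'-\beta x\|^2-\|x'-x\|^2=\int_0^l(a\,x'^2-b\,x^2)\,dr+m\,x(l)^2$$

on $\{x\in H^1(0,l):x(0)=0\}$. Here $a=s^2-1$, $b=1-s^2\beta^2$ and $m=1-s^2\beta$. These constants satisfy $m^2+ab=4\gamma^2s^2$ and $m=-2\gamma sc$.

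Solve $\zeta'=-b-\zeta^2/a$ backward from $\zeta(l)=-m$. The substitution $\zeta(r)=-m+2\gamma s\,\eta(l-r)$ gives

$$\eta'=\frac{2\gamma s}{s^2-1}\,(\eta^2+2c\eta+1),\qquad\eta(0)=0 .$$

If $c\le-1$, the polynomial has a positive root and $\eta$ stays bounded. Otherwise $\eta$ blows up at $\Sigma/2$.

If $l<\Sigma/2$, then $\zeta$ exists on $[0,l]$, and integration by parts gives

$$\mathcal E(x)=\int_0^la\,(x'-\zeta x/a)^2dr\ge0 .$$

The case $l=\Sigma/2$ follows by continuity, since $\mathcal V_l$ is unitarily equivalent to $l\mathcal V_1$.

If $l>\Sigma/2$, let $x$ solve $ax''+bx=0$ with $x(l)=1$ and $ax'(l)=-m$. Then $\zeta=ax'/x$, so $x$ vanishes at $r_0=l-\Sigma/2>0$, and $x'(r_0)\ne0$. Replace $x$ by zero on $[0,r_0]$. Integration by parts gives $\mathcal E(x)=0$. If $\mathcal E$ were nonnegative, this function would be a minimizer and would solve the Euler equation on $(0,l)$. Its corner at $r_0$ rules this out. ∎

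Define

$$\sigma_*(\gamma)=2\sqrt{\frac{2-\gamma}{2-3\gamma}}\ \arccos\!\Big(\frac{-\gamma}{2-2\gamma}\Big)\quad\text{for }0<\gamma<\tfrac23,\qquad\sigma_*(\gamma)=\infty\quad\text{for }\tfrac23\le\gamma<1 .$$

**Corollary 5.1.** *Consider the in-loop update on a linear-quadratic problem of index $\sigma$, with $0<\gamma<1$.*

*(a) If $\sigma<\sigma_*(\gamma)$, every step reduces $J-J^*$ by at least a fixed factor.*

*(b) If $\sigma>\sigma_*(\gamma)$ and the problem is rank-one, the step increases $J$ from some nominal control.*

*(c) For any rates $\gamma_1,\dots,\gamma_k\in(0,1)$,*
$$J(U^k)-J^*\le e^\sigma\prod_{i=1}^k(1-\gamma_i)^2\,\big(J(U^0)-J^*\big).$$

*Proof.* Take $s=1/(1-\gamma)$. Then $c=-\gamma/(2-2\gamma)$, which is at most $-1$ exactly when $\gamma\ge2/3$. For $|c|<1$, the integral in Theorem 5.1 equals $\arccos(c)/\sqrt{1-c^2}$. Substitution gives $\Sigma(\gamma,s)=\sigma_*(\gamma)$.

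The function $\Sigma$ is continuous in $s$ with values in $(0,\infty]$, so the inequality $\sigma<\Sigma$ persists for a slightly smaller $s$. Parts (a) and (b) now follow from (10) and Theorems 4.1 and 5.1. Part (c) is Corollary 4.1(c). ∎

The threshold increases from $\sigma_*(0^+)=\pi$, through $\sigma_*(\frac12)=4\pi/\sqrt3$, to infinity at $\gamma=\frac23$. Thus lowering an in-loop learning rate can turn guaranteed descent into ascent.

## 6 Recovering Standard Results

In Theorem 5.1, the condition $c\le-1$ is equivalent to $(s-1)(\beta s+1)\le0$. Therefore

$$\sup_{\sigma>0}\|(I+\gamma\mathcal K_\sigma)^{-1}\|=\begin{cases}1/(2\gamma-1),&\frac12<\gamma<1,\\[2pt]\infty,&0<\gamma\le\frac12 .\end{cases}\tag{11}$$

This is the bound that follows from Kalman's inequality $\|Mu\|\ge\|u\|$, with its lower gain margin of $\frac12$ [9], [10]. Since $\Sigma\to\infty$ as $c\downarrow-1$, Theorem 5.1 improves on it strictly at every finite index.

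For $\varrho=1$, update (4) is the damped Gauss–Newton step $-\gamma H^{-1}\nabla J$. It is a descent direction at every index, as in the finite-dimensional theory [5], [8].

## 7 Nonlinear Convergence Analysis

By Corollary 5.1(c), the loss of descent on a linear-quadratic problem is transient. For nonlinear dynamics it can prevent convergence.

**Assumption 2.** The sublevel sets of $J$ are bounded, and $\nabla J$ is Lipschitz on bounded sets.

We use the Kantorovich inequality in the following form. A self-adjoint positive definite operator with condition number at most $\kappa$ turns every vector through an angle of at most $\arcsin\frac{\kappa-1}{\kappa+1}$. In the plane, a matrix with condition number $\kappa$ attains this angle in each sense of rotation. For $\Gamma$, and for $H^{-1}$ at index at most $\sigma$, the bounds are

$$\alpha_1=\arcsin\frac{\varrho-1}{\varrho+1},\qquad\alpha_2=\arcsin\tanh\frac\sigma2 .$$

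The second uses Corollary 4.1(b). Since $\cos\alpha_2=\operatorname{sech}(\sigma/2)$, the numbers

$$\alpha_1+\alpha_2-\frac\pi2\qquad\text{and}\qquad\varrho-\coth^2\frac\sigma4\tag{12}$$

have the same sign.

**Theorem 7.1.** *Let Assumption 2 hold, and suppose the loop index is at most $\sigma>0$ on $\{J\le J(U^0)\}$. Consider either*

- *the in-loop update with $\sigma<\pi$, or*
- *the two-rate update with $\varrho<\coth^2(\sigma/4)$.*

*For every sufficiently small fixed $\gamma>0$, the costs $J(U^k)$ are nonincreasing and $\sum_k\|\nabla J(U^k)\|^2<\infty$. If $J$ is strongly convex, then $U^k$ converges linearly to the minimizer.*

*Proof.* We first show that on the sublevel set, for $0<\gamma\le1$,

$$\|N_\gamma\|\le C_0,\qquad\langle g,N_\gamma g\rangle\ge c_0\|g\|^2\quad\text{for all }g,\tag{13}$$

with positive constants that depend only on $\sigma$ and $\varrho$.

For the in-loop update, Corollary 4.1 gives $\|N_\gamma\|\le e^{\sigma/2}$. Write $g=M^*(I-\beta\mathcal C)y$. By (7),

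$$\langle g,N_\gamma g\rangle=\langle y-\beta\mathcal Cy,\ y+\mathcal Cy\rangle=\|y\|^2+2\gamma\langle y,\mathcal Cy\rangle-\beta\|\mathcal Cy\|^2\ge\Big(1-\frac{\sigma^2}{\pi^2}\Big)\|y\|^2 .$$

Since $\|g\|\le2e^{\sigma/2}\|y\|$, this proves (13).

For the two-rate update, $\|N_\gamma\|\le\varrho$. The angle between $\Gamma g$ and $H^{-1}g$ is at most $\alpha_1+\alpha_2<\pi/2$. Hence

$$\langle g,N_\gamma g\rangle=\langle\Gamma g,H^{-1}g\rangle\ge e^{-\sigma}\cos(\alpha_1+\alpha_2)\|g\|^2 .$$

By Assumption 2 and (13), all steps from the sublevel set stay in a fixed ball. Let $\Lambda>0$ be a Lipschitz constant of $\nabla J$ on that ball. For $\gamma\le\min\{1,c_0/(\Lambda C_0^2)\}$, Taylor's inequality gives

$$J(U^+)\le J(U)-\tfrac12\gamma c_0\|\nabla J(U)\|^2 .$$

The iterates thus remain in the sublevel set, where $J$ is bounded below. Summation proves the first claim. If $J$ is $\mu$-strongly convex, then $\|\nabla J\|^2\ge2\mu(J-J^*)$ and $J-J^*\ge\frac\mu2\|U-U^*\|^2$, which give linear convergence. ∎

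**Theorem 7.2.** *Consider either the in-loop update and any $\sigma>\pi$, or the two-rate update and any $\sigma>0$ and $\varrho>\coth^2(\sigma/4)$. There is a finite-dimensional problem satisfying Assumptions 1 and 2 with the following properties.*

*(a) The cost $J$ is strongly convex, and the loop index equals $\sigma$ at every control.*

*(b) For every fixed $\gamma>0$, the iterates grow geometrically from every initial control outside a closed hyperplane.*

*Proof.* Begin with $T=1$, the dynamics $\dot x_1=b^\top U$ with $|b|=1$, and the terminal cost $\frac12(e^\sigma-1)x_1^2$. All states start at zero. By (9), the index is $\sigma$.

We claim that $N_0$, defined by (5), is not accretive for a suitable $b$. For the in-loop update, take one input and use Corollary 4.1(a). For the two-rate update, take one input in each block. On the plane of constant controls,

$$H=I+(e^\sigma-1)\,b\otimes b,\qquad\Gamma=\operatorname{diag}(1,\varrho).$$

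Choose $g$ that $\Gamma$ turns through $\alpha_1$. Then rotate $b$ so that $H^{-1}$ turns $g$ through $\alpha_2$ in the opposite sense. By (12), $\langle\Gamma g,H^{-1}g\rangle<0$, which proves the claim.

By density, there is a continuous $\xi\in\mathcal U$ that vanishes on some interval $[t_1,1]$ with $t_1<1$ and satisfies $\langle\xi,N_0\xi\rangle=-a<0$. Choose a continuous $\chi$ supported in $[t_1,1]$ with $\int\chi=1$. Append the states

$$\dot x_2=\xi(t)^\top U,\qquad\dot x_3=\tfrac12\chi(t)\,x_2^2,$$

and add $\lambda x_3$ to the terminal cost, where $\lambda>0$. The Hessian of the terminal cost is unchanged, and the new states do not influence $x_1$. Hence $\mathcal K$, $H$, $N_\gamma$ and the index are unchanged at every nominal control. The cost becomes

$$J(U)=\tfrac12\langle U,(H+\lambda\,\xi\otimes\xi)U\rangle,$$

and the iteration becomes

$$U^+=U-\gamma\lambda\,N_\gamma(\xi\otimes\xi+\lambda^{-1}H)\,U .$$

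The rank-one operator $N_0(\xi\otimes\xi)$ has the simple isolated eigenvalue $-a$, and $N_\gamma$ is norm continuous in $\gamma$. We can therefore fix a large $\lambda$ and a small $\gamma_0>0$ such that $N_\gamma(\xi\otimes\xi+\lambda^{-1}H)$ has a simple real eigenvalue below $-a/2$ for all $\gamma\le\gamma_0$. Each step multiplies the pairing of $U$ with the corresponding left eigenvector by at least $1+\gamma\lambda a/2$. This proves (b) for $\gamma\le\gamma_0$.

To cover larger rates, add one independent input, placed in the block where $\Gamma=1$ in the two-rate case. Give it its own pair of states of the form $(x_2,x_3)$, with a unit function $\xi'$ and weight $\lambda'=2/\gamma_0$. Its loop operator is zero, so (a) is preserved. Each step multiplies the component along $\xi'$ by $1-\gamma(1+\lambda')$, which is less than $-1$ when $\gamma\ge\gamma_0$. ∎

**Remark 2.** The state $x_1$ can be realized as the total heat in a rod with one distributed and one Neumann boundary actuator. On these examples, update (4) with equal small rates converges by Theorem 7.1.

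## 8 Reaching Tasks and Diffusion Systems

### 8.1 Large Weight Ratios

The experiments in [1] include terminal costs, and one of them raises the ratio of state weight to control weight above $10^6$. For a fixed linearization, such a limit attains the worst case of Theorem 4.1.

**Theorem 8.1.** *Let $\dim\mathsf U<\infty$, fix $\Phi$ and $B$, and suppose that $B(T)^*Q_fB(T)\ne0$. Let $\mathcal K^W$ be the loop operator for the weights $WQ$ and $WQ_f$. For every $f$ holomorphic near $0$,*

$$\lim_{W\to\infty}\|f(\mathcal K^W)\|=\sup_{\sigma>0}\|f(\mathcal K_\sigma)\|\in[0,\infty].$$

*In particular, $M$ is not accretive for large $W$. If the problem is linear-quadratic and $0<\gamma<\frac23$, then for large $W$ the in-loop update increases the cost from some nominal control.*

*Proof.* The limit is proved in Supplementary Section S2. Taking $f(z)=z/(2+z)$ gives $\|\mathcal C\|\to\infty$, and (8) applies. The last claim follows from (10) and (11). ∎

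The theorem applies to the heat equation with injective $Q$ and $Q_f$. There the semigroup is contractive, and both the semigroup and $V_{XX}$ have strictly positive quadratic forms. These properties therefore do not imply the positivity of $M$ asserted in [1].

### 8.2 One Actuator and Two Actuators

Without a terminal cost, diffusion can ensure positivity with no bound on the index.

**Theorem 8.2.** *Let $\dot X=-AX+BU$, where $A$ is self-adjoint and nonnegative and $B$ is constant. Let $Q=qI$ with $q>0$, and let $Q_f=0$.*

*(a) If $\dim\mathsf U=1$, then $\langle u,Mu\rangle\ge\frac12\|u\|^2$ for every actuator, weight and horizon. For $0<\gamma<1$, each in-loop step multiplies $J-J^*$ by at most $\big(\frac{2-2\gamma}{2-\gamma}\big)^2$.*

*(b) If $A$ has two distinct eigenvalues, there is a $B$ with $\dim\mathsf U=2$ such that, for every horizon, $M$ is not accretive for all large $q$.*

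*Proof of (a).* Write $Bu=bu$. We may assume that $A\ge\varepsilon I$ with $\varepsilon>0$. Indeed, the operators $\Phi$, $P$ and $\mathcal K$ for $A+\varepsilon I$ converge in norm as $\varepsilon\downarrow0$.

Shift the final time to $0$ and extend the problem to $(-\infty,0]$. Since $0\le P\le q/(2\varepsilon)$, we have $|K(t,s)|\le Ce^{-\varepsilon(t-s)}$. Thus $M$ is bounded on $L^2(-\infty,0)$. The identity $H=M^*M$ holds for controls of bounded support, and hence for all controls. The operator $M$ is bounded below, and its range contains all functions of bounded support. It is therefore invertible. Write $M^{-1}=I-\mathcal R$, where $\mathcal R$ has a continuous Volterra kernel $R(t,s)$.

Direct integration shows that $H-I$ has the kernel

$$g(t-s)-g(t+s),\qquad g(t)=\tfrac q2\langle b,A^{-1}e^{-|t|A}b\rangle .$$

After odd extension to $\mathbb R$, the operator $H$ is the Fourier multiplier $1+q\langle b,(A^2+\omega^2)^{-1}b\rangle$. Let $\tilde A=(A^2+q\,b\otimes b)^{1/2}$. By the Sherman–Morrison formula, the reciprocal multiplier is $1-q\langle b,(\tilde A^2+\omega^2)^{-1}b\rangle$. Therefore $I-H^{-1}$ has the kernel

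$$G(t,s)=n(t-s)-n(t+s),\qquad n(t)=\tfrac q2\langle b,\tilde A^{-1}e^{-|t|\tilde A}b\rangle .$$

The function $n$ is nonnegative and decreases with $|t|$. Evaluating the multiplier at $\omega=0$ gives $\int n<1$. Since $|t+s|\ge|t-s|$ for $t,s\le0$,

$$0\le G(t,s)\le n(t-s).\tag{14}$$

Let $k_s(t)=K(s,t)\mathbf 1_{t<s}$. In terms of kernels, the identity $M^{-1}=H^{-1}M^*$ reads

$$R(t,s)\mathbf 1_{t>s}+k_s(t)=G(t,s)+\int_{-\infty}^sG(t,\tau)k_s(\tau)\,d\tau .$$

For $t<s$, this is a fixed-point equation for the bounded function $k_s$, and it is a contraction in the supremum norm. Substituting its Neumann series into the equation for $t>s$ gives

$$R(t,s)=G(t,s)+\sum_{j\ge1}\int_{(-\infty,s)^j}G(t,\tau_j)\,G(\tau_j,\tau_{j-1})\cdots G(\tau_1,s)\,d\tau .$$

By (14), $0\le R(t,s)\le\ell(t-s)$, where $\ell$ is the same series with $n$ in place of $G$.

Consider a random walk started at $0$ with step density $n$, killed at each step with probability $1-\int n$. The function $\ell$ is the density of its first positive position. Hence $\int_0^\infty\ell\le1$, and Young's inequality gives $\|\mathcal R\|\le1$. It follows that $\|Mu-u\|=\|\mathcal RMu\|\le\|Mu\|$. Squaring gives $\langle u,Mu\rangle\ge\frac12\|u\|^2$, in particular for controls supported in the original horizon.

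Finally, $I+\gamma\mathcal K=(1-\gamma)I+\gamma M$ has an inverse of norm at most $(1-\gamma/2)^{-1}$. The rate follows from (10). ∎

*Proof of (b).* Work in the plane spanned by two eigenvectors with distinct eigenvalues. This plane reduces $A$ and $Q$, so it determines $\mathcal K$ when it contains the range of $B$.

Choose a vector $e$ in the plane that is not an eigenvector, and a unit vector $e^\perp$ orthogonal to it. Choose $p$ with $\langle p,e\rangle=1$ and $\langle p,Ae\rangle=-1$. Then $Y=p\otimes p+e^\perp\otimes e^\perp$ is positive definite, and $\langle Ae,Ye\rangle=-1$. Set $B=Y^{-1}$.

Let $\kappa=\|AY+YA\|$ and $a=\sqrt q-\kappa$, with $q$ large enough that $a>0$. At $P=c\,Y$, the right side of the Riccati equation (1) is $(q-c^2)I-c(AY+YA)$. The comparison principle for Riccati equations therefore gives

$$a\tanh\!\Big(\frac{a(T-t)}{\|Y\|}\Big)\,Y\ \le\ P(t)\ \le\ (\sqrt q+\kappa)\,Y .$$

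Thus $P(t)/\sqrt q\to Y$ locally uniformly on $[0,T)$.

Take a nonzero $\chi\in C_c^\infty(0,T)$, and set $x=\chi e$ and $u=Y(\dot x+Ax)$. Then $\delta X[u]=x$, and

$$\frac{\langle u,Mu\rangle}{\sqrt q}\ \longrightarrow\ \int_0^T\langle\dot x+Ax,\,Yx\rangle\,dt=-\int_0^T\chi^2\,dt<0 .\qquad∎$$

## 9 Discussion & Conclusion

For bounded input operators, the loop index determines the worst case of both STDDP updates, and problems with a single terminal measurement attain it. The index can be accumulated during the backward sweep, so descent can be certified at each nominal trajectory. The thresholds $\sigma<\pi$ and $\varrho<\coth^2(\sigma/4)$ are restrictive at large weights. The second, for example, forces the two rates to be exponentially close as $\sigma$ grows. A common rate applied outside the feedback loop avoids both restrictions.

We have not decided nonlinear convergence exactly at the thresholds. Other open cases are unbounded input operators, two different rates inside the loop, and the best constant in Theorem 8.2(a).

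## Supplementary Information

### S1 Proof of Lemma 4.1

We complexify all spaces, so that accretivity means $\mathcal C+\mathcal C^*\ge0$.

*Reduction to finitely many inputs.* Let $\Pi_j$ be finite-rank orthogonal projections on $\mathsf U$ that increase to the identity. The operators $\Pi_j\mathcal C\Pi_j$ satisfy the hypotheses, are uniformly bounded, and converge strongly to $\mathcal C$. Hence $\|p(\mathcal C)\|\le\liminf_j\|p(\Pi_j\mathcal C\Pi_j)\|$. We may therefore assume that the kernel $c$ is norm continuous.

*Growth of the resolvent.* Fix $\varepsilon>0$, and let $a(s)=\|c(s,s)\|+\varepsilon$. For sufficiently large $\lambda$,

$$\|c(t,s)\|\le a(s)e^{\lambda(t-s)} .$$

This holds by uniform continuity near the diagonal, and by boundedness away from it. By induction, the kernel of $\mathcal C^n$ is bounded by $a(s)e^{\lambda(t-s)}\big(\int_s^ta\big)^{n-1}/(n-1)!$. Thus the entire function

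$$\mathcal G(z)=\mathcal C(I+z\mathcal C)^{-1}=\sum_{n\ge1}(-z)^{n-1}\mathcal C^n$$

satisfies $\|\mathcal G(z)\|\le C_\varepsilon e^{(l+\varepsilon T)|z|}$. It has exponential type at most $l$.

*A nilpotent semigroup.* If $\mathcal Cy=0$, then $\langle y,(\mathcal C+\mathcal C^*)y\rangle=0$, and hence $\mathcal C^*y=0$. The converse holds by symmetry. Thus $\ker\mathcal C=\ker\mathcal C^*$ reduces $\mathcal C$. On this subspace $p(\mathcal C)=p(0)I$, and $|p(0)|\le\|p(\mathcal V_l)\|$ because $0$ belongs to the spectrum of $\mathcal V_l$.

On the orthogonal complement $\mathcal H$, the operator $\mathcal C$ is injective with dense range. The operator $-\mathcal C^{-1}$ is densely defined and dissipative, and its resolvent is $\mathcal G(z)$. By the Lumer–Phillips theorem, it generates a contraction semigroup $S(r)$ with Laplace transform $\mathcal G$.

For $y,y'\in\mathcal H$, the function $e^{-r}\langle y',S(r)y\rangle\mathbf 1_{r\ge0}$ belongs to $L^2(\mathbb R)$. Its Fourier transform $\langle y',\mathcal G(1+i\omega)y\rangle$ is entire of exponential type at most $l$. By the Paley–Wiener theorem, the function vanishes for $r>l$. Strong continuity gives $S(l)=0$.

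*The embedding.* Let $D=(\mathcal C+\mathcal C^*)^{1/2}$ on $\mathcal H$. For $y=\mathcal Cw$ we have $\frac d{dr}S(r)y=-S(r)w$, and so

$$\frac d{dr}\|S(r)y\|^2=-2\operatorname{Re}\langle S(r)w,\mathcal CS(r)w\rangle=-\|DS(r)w\|^2 .$$

Define $(\mathcal Wy)(r)=DS(l-r)w$. Integrating over $[0,l]$ and using $S(l)=0$ gives $\|\mathcal Wy\|=\|y\|$. Thus $\mathcal W$ extends to an isometry from $\mathcal H$ into $L^2(0,l;\mathcal H)$. Moreover,

$$(\mathcal W\mathcal Cy)(r)=DS(l-r)y=D\int_{l-r}^lS(\tau)w\,d\tau=\int_0^r(\mathcal Wy)(\tau)\,d\tau .$$

Hence $\mathcal W$ intertwines $\mathcal C$ with integration on $L^2(0,l;\mathcal H)$. That operator is an orthogonal sum of copies of $\mathcal V_l$, so $\|p(\mathcal C)|_{\mathcal H}\|\le\|p(\mathcal V_l)\|$. ∎

### S2 Proof of the Limit in Theorem 8.1

The upper bound is Theorem 4.1. For the lower bound, let $S=B(T)^*Q_fB(T)$ and fix $\tau>0$. Write $t(r)=T-(\tau-r)/W$ for $0\le r\le\tau$.

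The controls supported in $[t(0),T]$ form an invariant subspace of $\mathcal K^W$. The restriction to this subspace is unitarily equivalent to the Volterra operator on $L^2(0,\tau;\mathsf U)$ with kernel

$$B(t(r))^*\,\frac{P(t(r))}W\,\Phi\big(t(r),t(r')\big)\,B(t(r')).\tag{S1}$$

In (2), substitute $v(t(\cdot))=W\tilde v(\cdot)$. This gives

$$\frac{\langle x,P(t(r))x\rangle}W=\min_{\tilde v}\Big[\int_r^\tau|\tilde v|^2+\int_{t(r)}^T\langle z,Qz\rangle\,dt+\langle z(T),Q_fz(T)\rangle\Big].$$

Taking $\tilde v=0$ shows that $P/W$ is uniformly bounded. It also shows that the minimizers are uniformly bounded for bounded $x$. For bounded $x$ and $\tilde v$, the middle term is $O(1/W)$.

Let $x=B(T)e$ with $|e|\le1$. Since $\mathsf U$ is finite dimensional, strong continuity gives

$$z(T)=B(T)\Big(e+\int_r^\tau\tilde v\Big)+o(1),$$

uniformly in $r$, in $e$ and in bounded $\tilde v$. The minimum therefore converges uniformly to $\langle e,S(I+(\tau-r)S)^{-1}e\rangle$. By polarization, the kernel (S1) converges uniformly to $S(I+(\tau-r)S)^{-1}$. The factorial bound on powers of Volterra operators then shows that $f$ of these operators converges in norm.

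Restrict the limiting operator to an eigenvector of $S$ with eigenvalue $\|S\|$. The result is the loop operator of the scalar integrator with terminal weight $\|S\|$ and horizon $\tau$. By (9), this is a rank-one problem of index $\sigma=\log(1+\tau\|S\|)$. The equality case of Theorem 4.1 gives

$$\liminf_{W\to\infty}\|f(\mathcal K^W)\|\ge\|f(\mathcal K_\sigma)\| .$$

As $\tau$ ranges over $(0,\infty)$, so does $\sigma$. ∎
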